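\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{convention}{Convention}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Identifying Semi-parametric Panel Multinomial Choice\\ Models using a Quadratic Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shi, Shum, and Song (2016) show that cyclic monotonicity inequalities point identify a panel multinomial choice model with fixed effects, under either of two support conditions on the covariates. This paper gives one short proof for both conditions. A revealed preference identity yields the inequalities, and their strict version, without differentiating a surplus function. The sign of a {\em quadratic form} then yields identification, without constructing a cone. Three conventions implicit in the original argument are stated and shown to be indispensable. The same identity extends the original necessary condition for identification from binary to multinomial choice.
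\end{abstract}

\section{Introduction}
Suppose that in each period $t=1,\dots,T$ an agent picks one of the options $0,1,\dots,K$. Option $0$ is worth zero, and option $k\geq1$ is worth
\begin{equation}
\beta'X_t^k+A^k+\epsilon_t^k .
\end{equation}
The covariates $X_t^k\in R^d$ are observed and form the columns of a $d\times K$ matrix $X_t$. The fixed effects $A\in R^K$ and the shocks $\epsilon_t\in R^K$ are not observed, and $\|\beta\|=1$. Record the choice as $Y_t\in\{0,e_1,\dots,e_K\}$, where $e_k$ is the $k$th unit vector of $R^K$. Then
\begin{equation}
Y_t=y(X_t'\beta+A+\epsilon_t),\qquad y(w)\in\arg\max_{y\in\{0,e_1,\dots,e_K\}}w'y.
\end{equation}
The model is stationary: the conditional law $F(\cdot|A)$ of $\epsilon_t$ given $A$ is the same in all periods. Agents are i.i.d., and their index is dropped until Section 4.

The main result of Shi, Shum, and Song (2016, henceforth SSS) is that the cyclic monotonicity inequalities of this model point identify $\beta$. It comes in two cases, their Theorems 3.2 and 3.3. Their proof shows that the social surplus function is convex and differentiable, computes its gradient, and invokes the cyclic monotonicity of gradients. A separate calculation signs a difference of choice probabilities. Finally, two constructions, one for each case, fill a half-space with nonnegative combinations of moment vectors.

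This paper replaces those steps by two observations. First, the cyclic sum is nonnegative at every value of the unobservables, and for two distinct index vectors it is positive on an open box. Second, if $b$ satisfies the inequalities too, then
\[
q(h)=(\beta'h)(b'h)
\]
is nonnegative at every moment vector. Multiplying $h$ by a nonzero number of either sign preserves the sign of $q$. Hence $q\geq0$ at the covariate changes that affect a single option, and under either support condition this forces $b=\beta$. The argument uses no continuity or moments of the shocks. Its only outside input is the separation theorem, which translates point identification into the half-space wording of SSS.

Assumptions 3.1--4.1 and Theorems 3.1--4.1 below are numbered as in SSS. I read their hypotheses as their own proof does: one option is chosen, and two probability statements remain valid at the covariate values being conditioned on. These readings are Conventions 1--3. They cannot be avoided by any proof, since the result is false if one of them is dropped.

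The ingredients have a long history. Adding optimality conditions around a cycle is classical; see Rockafellar (1970, Section 24) and Rochet (1987). Pakes and Porter (2024) compare choices in two periods at a common value of the shocks, and both they and Mbakop (2023, Remark 2.4) absorb the fixed effect into the shock. Separating $b$ from $\beta$ by the signs of $b'h$ and $\beta'h$ is Manski's (1985, 1987, 1988) method for binary choice, and the last step of my proof is a version of it. Holding the covariates of all options but one fixed is taken from SSS. What is added here is the short route from these ideas to the theorem of SSS.

The closest later work is the journal version, Shi, Shum, and Song (2018), which revises the hypotheses and keeps the convex-analytic approach. Khan, Ouyang, and Tamer (2021), Gao and Li (2020, Appendix C), and the 2019 draft of Pakes and Porter also give conditions for point identification. They work with other restrictions on the choice probabilities, whereas the theorem considered here says that the cyclic monotonicity inequalities alone suffice.

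Section 2 states the revealed preference lemma, Section 3 the identification results, and Section 4 the consistency result. Section 5 concludes. Proofs are in Appendix A. Appendix B extends the necessary condition of SSS to any number of options, and Appendix C has the counterexamples behind the conventions. The main proof uses neither of the last two appendices.

\section{Revealed Preference and Multinomial Choice Models}
SSS treat ties as a null event. The following convention includes that case.

\begin{convention}\label{c:tie}
Exactly one option is chosen: the function $y$ resolves any tie in favor of the highest label.
\end{convention}

For a probability measure $\mu$ on $R^K$, define the choice probabilities $p_\mu(u)=\int y(u+v)\,\mu(dv)$.

\begin{lemma}[Revealed Preference]\label{lem:rp}
For every $\mu$ and every cycle $u_1,\dots,u_M,u_{M+1}=u_1$ in $R^K$,
\begin{equation}
\sum_{m=1}^M(u_m-u_{m+1})'p_\mu(u_m)\geq0 .
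\end{equation}
The inequality is strict if $M=2$, $u_1\neq u_2$, and $\mu$ has support $R^K$.
\end{lemma}

The first assertion is the cyclic monotonicity of $p_\mu$. Since $\mu$ is arbitrary, it can carry the fixed effects along with the shocks.

\section{Panel Choice Models with Fixed Effects}
\subsection{Identifying Inequalities}

\begin{assumption}\label{a:err}
For every $t$, \textup{(a)} $\epsilon_t$ and $X_t$ are conditionally independent given $A$, and \textup{(b)} $E[Y_t|X_1,\dots,X_T,A]=E[Y_t|X_t,A]$.
\end{assumption}

\noindent\textbf{Remark.} SSS derive the inequalities under a further part (c), continuity of the c.d.f.\ of the shocks. It is not needed here.\hfill$\blacksquare$

\medskip
Fix a cycle of periods $\tau=(t_1,\dots,t_M)$. Let $x=(x_1,\dots,x_M)$ be a value of $X_\tau=(X_{t_1},\dots,X_{t_M})$, and put $x_{M+1}=x_1$. The associated moment vector is
\begin{equation}\label{eq:g}
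g_\tau(x)=\sum_{m=1}^M(x_m-x_{m+1})E[Y_{t_m}|X_\tau=x].
\end{equation}
Assumption \ref{a:err} gives $E[Y_t|X_1,\dots,X_T,A]=\int y(X_t'\beta+A+\epsilon)F(d\epsilon|A)$. Conditioning on $X_\tau=x$ gives
\begin{equation}\label{eq:mu}
E[Y_{t_m}|X_\tau=x]=p_{\mu_x}(x_m'\beta),\qquad\text{where }\ \mu_x(S)=\int F(S-a|a)\Pr(A\in da|X_\tau=x).
\end{equation}
This version of the conditional expectation is used throughout. The measure $\mu_x$ does not depend on $m$. Thus $\beta'g_\tau(x)$ is the sum in Lemma \ref{lem:rp} with $u_m=x_m'\beta$, which proves the next lemma.

\begin{lemma}\label{lem:ineq}
Under Assumption \textup{\ref{a:err}}, $\beta'g_\tau(X_\tau)\geq0$ almost surely, for every cycle $\tau$.
\end{lemma}

\subsection{Point Identification of the Coefficients}
Let $\cG_M$ be the union of the supports of $g_\tau(X_\tau)$ over cycles of length $M$, and let $\cG=\cG_2\cup\dots\cup\cG_T$. For $\cS\subseteq R^d$, write $cc(\cS)$ for the closed convex cone generated by $\cS$,\footnote{This is how SSS describe and use $cc$. Their displayed formula shows only two summands; see the end of Appendix C.} and let
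\[
B(\cS)=\{b\in R^d:\|b\|=1,\ b'g\geq0\text{ for all }g\in\cS\}.
\]
The set identified by the inequalities is $B_0=B(\cG)$. By Lemma \ref{lem:ineq},
\begin{equation}\label{eq:nest}
\beta\in B_0\subseteq B(\cG_2).
\end{equation}

\begin{theorem}\label{t:half}
Let Assumption \textup{\ref{a:err}} hold, and let $\cS$ be $\cG$ or $\cG_2$. Then $B(\cS)=\{\beta\}$ exactly when $cc(\cS)$ is a half-space.
\end{theorem}

\subsection{Primitive Conditions for Point Identification}
Let $X_t^{-k}$ be $X_t$ without its $k$th column. Call $\{X_s^{-k}=X_t^{-k}=x^{-k}\}$ a {\em matching event}. Let $G$ be the union, over $s,t,k$ and $x^{-k}$, of the conditional supports of $X_t^k-X_s^k$ given these events. Write $cone(G)=\{\lambda h:\lambda\geq0,\ h\in G\}$.

\begin{assumption}\label{a:full}
The event that $F(\cdot|A)$ has support $R^K$ has positive probability.
\end{assumption}

The next two conventions concern the conditioning in the definition of $G$. For each matching event with $s\neq t$, they apply to almost every $x$ under the conditional law of $(X_s,X_t)$ given that event.

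\begin{convention}\label{c:pos}
The probability in Assumption \textup{\ref{a:full}} is conditional on $(X_s,X_t)=x$.
\end{convention}

\begin{convention}\label{c:supp}
The inequality at $x$ is among those imposed; that is, $g_{(s,t)}(x)\in\cG_2$.
\end{convention}

\noindent\textbf{Remark.} SSS use both in part (ii) of the proof of their Theorem 3.2. The first gives their strict inequality, and they regard the second as part of the definition of $\cG$. Convention \ref{c:pos} is automatic if $F(\cdot|a)$ has full support for all $a$. Convention \ref{c:supp} is automatic if the matching event has positive probability. It also holds at any support point of $(X_s,X_t)$ where $g_{(s,t)}$ is continuous. All three conventions are in force in the two theorems below.\hfill$\blacksquare$

\begin{assumption}\label{a:A}
The closure of $cone(G)$ is $R^d$.
\end{assumption}

\begin{theorem}[{\bfseries Point Identification - Set A}]\label{t:A}
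Assumptions \textup{\ref{a:err}}, \textup{\ref{a:full}} and \textup{\ref{a:A}} imply that $B(\cG_2)=B_0=\{\beta\}$, and that $cc(\cG_2)$ and $cc(\cG)$ are half-spaces.
\end{theorem}

Set A permits bounded regressors. Set B permits many finite-valued ones, provided that one regressor has large support. Let $h_{-j}$ be $h$ without its $j$th coordinate, and let $G_{-j}=\{h_{-j}:h\in G\}$.

\begin{assumption}\label{a:B}
There is a $j$ such that \textup{(a)} $G$ contains every $h\in R^d$ with $h_{-j}\in G_{-j}$, \textup{(b)} $G_{-j}$ spans $R^{d-1}$, and \textup{(c)} $\beta_j\neq0$.
\end{assumption}

\begin{theorem}[{\bfseries Point Identification - Set B}]\label{t:B}
The conclusions of Theorem \textup{\ref{t:A}} also follow from Assumptions \textup{\ref{a:err}}, \textup{\ref{a:full}} and \textup{\ref{a:B}}.
\end{theorem}

\section{Estimation and Consistency}
For completeness, I also derive the consistency theorem of SSS, by the covering argument of Wald (1949). For agents $i=1,\dots,n$ and periods $s<t$, let $g_{ist}=g_{(s,t)}(X_{is},X_{it})$. Let $\hat g_{ist}$ be the same vector with the two conditional expectations in (\ref{eq:g}) replaced by estimates. With $[z]_-=\max\{-z,0\}$, define
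\begin{equation}
Q_n(b)=\max_{s<t}\ n^{-1}\sum_{i=1}^n[b'\hat g_{ist}]_- .
\end{equation}
Let $\widetilde\beta$ minimize $Q_n$ on $\Theta=\{b:\|b\|_\infty=1\}$, and let $\widehat\beta=\widetilde\beta/\|\widetilde\beta\|$.

\begin{assumption}\label{a:cons}
\textup{(a)} $cc(\cG_2)$ is a half-space, \textup{(b)} the estimated conditional expectations converge in probability to the true ones, uniformly over covariate values, and \textup{(c)} $E\|X_{it}\|<\infty$.
\end{assumption}

\begin{theorem}[Consistency]\label{t:cons}
Assumptions \textup{\ref{a:err}} and \textup{\ref{a:cons}} imply $\widehat\beta\to_p\beta$ as $n\to\infty$ with $T$ fixed.
\end{theorem}

\section{Conclusions}
The identification theorem of SSS follows from the optimality of each choice and the sign of $(\beta'h)(b'h)$. Working with choices before they are averaged removes the need for the surplus function. It also preserves their discreteness, which is what carries the necessary condition in Appendix B beyond binary choice.

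\appendix
\section{Appendix: Proofs}

\begin{proof}[Proof of Lemma \textup{\ref{lem:rp}}]
Fix $v$ and put $w_m=u_m+v$. Shifting the index in $\sum_m w_m'y(w_m)$ gives
\begin{equation}\label{eq:id}
\sum_{m=1}^M(u_m-u_{m+1})'y(w_m)=\sum_{m=1}^M w_{m+1}'\{y(w_{m+1})-y(w_m)\}\geq0,
\end{equation}
because $y(w_{m+1})$ is optimal at $w_{m+1}$. Now integrate over $v$.

For strictness, order the two points so that $u_1^k>u_2^k$ for some $k$. Consider the $v$ for which $w_1^k$ is positive and all other coordinates of $w_1$ and $w_2$ are negative. They form a nonempty open box, which has positive $\mu$-measure. On this box $y(w_1)=e_k$ and $y(w_2)=0$, so the left side of (\ref{eq:id}) equals $u_1^k-u_2^k>0$.
\end{proof}

\begin{proof}[Proof of Theorem \textup{\ref{t:half}}]
A nonempty closed convex cone in $R^d$ is the intersection of the half-spaces $\{g:b'g\geq0\}$ that contain it (Rockafellar, 1970, Corollary 11.7.1). Hence $cc(\cS)=\cap_{b\in B(\cS)}\{g:b'g\geq0\}$. This intersection is a half-space exactly when $B(\cS)$ has one element, and $\beta\in B(\cS)$ by (\ref{eq:nest}).
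\end{proof}

\begin{proof}[Proof of Theorems \textup{\ref{t:A}} and \textup{\ref{t:B}}]
Take $b\in B(\cG_2)$. By (\ref{eq:nest}) and Theorem \ref{t:half}, it suffices to show that $b=\beta$. Let $q(h)=(\beta'h)(b'h)$. Both factors are nonnegative on $\cG_2$, so $q\geq0$ there.

{\em Step 1: $q\geq0$ on $G$.} Condition on a matching event with $s\neq t$ (the case $s=t$ contributes only $0$ to $G$). Let $x=(x_1,x_2)$ satisfy Conventions \ref{c:pos} and \ref{c:supp}, and put $h=x_2^k-x_1^k$. All other columns of $x_2-x_1$ vanish, so $g_{(s,t)}(x)=\lambda h$ for some scalar $\lambda$, and $\lambda h\in\cG_2$.

If $\beta'h=0$, then $q(h)=0$. Otherwise $x_1'\beta\neq x_2'\beta$. The measure $\mu_x$ in (\ref{eq:mu}) has full support by Assumption \ref{a:full}, so Lemma \ref{lem:rp} gives $\beta'g_{(s,t)}(x)>0$. Hence $\lambda\neq0$ and
\[
q(h)=q(\lambda h)/\lambda^2\geq0 .
\]
The closed set $\{q\geq0\}$ thus contains $X_t^k-X_s^k$ with conditional probability one, and so it contains the conditional support.

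{\em Step 2, Set A.} By homogeneity and continuity, $q\geq0$ on all of $R^d$. Since $q(\beta-b)=-(1-\beta'b)^2$, it follows that $\beta'b=1$, that is, $b=\beta$.

{\em Step 2, Set B.} Write $b=\rho\beta+c$ with $\rho=b_j/\beta_j$, so that $c_j=0$. Fix $h_{-j}\in G_{-j}$ and let $h_j$ vary. Then $h$ stays in $G$, $r=\beta'h$ takes every real value, and
\[
0\leq q(h)=\rho r^2+(c_{-j}'h_{-j})\,r .
\]
This forces $\rho\geq0$ and $c_{-j}'h_{-j}=0$. Since $G_{-j}$ spans $R^{d-1}$, $c=0$. As $b$ and $\beta$ are unit vectors, $b=\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \textup{\ref{t:cons}}]
Define $\widetilde Q_n$ like $Q_n$, with $g_{ist}$ in place of $\hat g_{ist}$. By Assumption \ref{a:cons}(b)--(c),
\[
r_n:=\sup_\Theta|Q_n-\widetilde Q_n|\leq\sqrt d\,\max_{s<t}\ n^{-1}\sum_i\|\hat g_{ist}-g_{ist}\|\to_p0 .
\]
Put $\beta^*=\beta/\|\beta\|_\infty$. Lemma \ref{lem:ineq} gives $\widetilde Q_n(\beta^*)=0$ almost surely, so $\widetilde Q_n(\widetilde\beta)\leq Q_n(\beta^*)+r_n\leq2r_n$.

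Take $b\in\Theta\setminus\{\beta^*\}$. By Theorem \ref{t:half}, $b'g<0$ for some $s<t$ and some $g$ in the support of $g_{ist}$. Choose $\delta>0$ and open neighborhoods $N$ of $b$ and $O$ of $g$ such that $c'h<-\delta$ for all $c\in N$ and $h\in O$. If $\widetilde\beta\in N$, then
\[
\delta\, n^{-1}\sum_i1\{g_{ist}\in O\}\leq\widetilde Q_n(\widetilde\beta)\leq2r_n .
\]
The left side tends to $\delta\Pr(g_{ist}\in O)>0$, so $\Pr(\widetilde\beta\in N)\to0$. For each $\varepsilon>0$, finitely many such $N$ cover the compact set $\{b\in\Theta:\|b-\beta^*\|\geq\varepsilon\}$. Hence $\widetilde\beta\to_p\beta^*$ and $\widehat\beta\to_p\beta$.
\end{proof}

\section{Appendix: A Necessary Condition with Any Number of Options}
Theorem B.1 of SSS shows, for $K=1$, that the inequalities fail to point identify some values of $\beta$ when all regressors are bounded and one is finite-valued; compare Chamberlain (2010). SSS report that longer cycles and simultaneous changes in several options prevented an extension to $K>1$, and the supplement to the journal version also treats binary choice. Inequality (\ref{eq:id}) handles both difficulties. Let $\iota_j$ be the $j$th unit vector of $R^d$, where $d\geq2$.

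\begin{assumption}\label{a:nec}
There is a $j$ such that, for all $s,t,k$, the vector $X_t^k-X_s^k$ has bounded support and its $j$th coordinate has finite support.
\end{assumption}

\begin{theorem}[{\bfseries Failure of Point Identification}]
Under Assumptions \textup{\ref{a:err}} and \textup{\ref{a:nec}}, there is a $\delta>0$, depending only on $T$ and these supports, such that $\iota_j\in B_0$ whenever $\|\beta-\iota_j\|<\delta$. In particular, $cc(\cG)$ is not a half-space when $0<\|\beta-\iota_j\|<\delta$.
\end{theorem}

\begin{proof}
By (\ref{eq:mu}), $g_\tau(x)$ is the $\mu_x$-average over $v$ of $z=\sum_m(x_m-x_{m+1})y(x_m'\beta+v)$. By (\ref{eq:id}), $\beta'z\geq0$. For almost every $x$ and all $v$, the vector $z$ is a sum of at most $T$ points of the supports in Assumption \ref{a:nec}. Hence $\|z\|\leq L$ and $z_j\in Z$, for a constant $L>0$ and a finite set $Z$ that do not depend on $\beta$.

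Choose $\eta>0$ with $Z\cap(-\eta,0)=\emptyset$, and put $\delta=\eta/L$. If $\|\beta-\iota_j\|<\delta$, then $z_j=\beta'z+(\iota_j-\beta)'z>-\eta$, so $z_j\geq0$. Averaging gives $\iota_j'g_\tau(X_\tau)\geq0$ almost surely for every cycle of length at most $T$. Thus $\iota_j\in B_0$, and Theorem \ref{t:half} gives the last claim.
\end{proof}

\section{Appendix: Why the Conventions Are Needed}
Each example below has $T=2$ and is symmetric in the two periods. It satisfies Assumptions 3.1(a)--(c), 3.2 and 3.3 as printed in SSS, and two of the three conventions. Yet $cc(\cG)$ is not a half-space. Given $A$, the shocks are i.i.d.\ over time and independent of the covariates.

\medskip
\noindent\textbf{Example 1 (Without Convention \ref{c:tie}).} Suppose that every tied option is recorded as chosen, as in a literal reading of Eq.\ (1.2) of SSS. Let $K=2$, $d=1$, $\beta=1$ and $A=0$. Let $F$ be the equal mixture of $N(0,I_2)$ and the law of $(\zeta,\zeta)$, where $\zeta\sim N(0,1)$. Its c.d.f.\ is continuous. Let $X_1,X_2$ be independent and uniform on $\{(0,0),(0,r),(r,2r)\}$, with $r>0$. The pair $(0,0),(0,r)$ gives $\pm r\in G$ and a moment $g>0$. The pair $(0,0),(r,2r)$ gives a moment with $g/r\to-1/4$ as $r\downarrow0$, because option 1 loses the ties. For small $r$, therefore, $cc(\cG)=R$.

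\medskip
\noindent\textbf{Example 2 (Without Convention \ref{c:pos}).} Let $K=1$, and let $A$ equal $0$ or $3$ with equal probability. If $A=0$, let $X_1=X_2$ be uniform on the unit ball and let $\epsilon_t\sim N(0,1)$. If $A=3$, let $X_1,X_2$ be independent and uniform on that ball, and let $\epsilon_t$ be uniform on $[-1,1]$. Then $G$ is the ball of radius $2$. An agent whose covariates change picks option 1 in both periods, so $\cG=\{0\}$.

\medskip
\noindent\textbf{Example 3 (Without Convention \ref{c:supp}).} Let $K=d=2$, $\beta=(1,0)'$ and $b=(1,1)'/\sqrt2$, with multinomial logit shocks. Let $X_t^1\sim N(0,I_2)$ and $X_t^2=\xi_t\beta$ with $\xi_t\sim N(0,1)$, all independent. Then $G=R^2$. Let $g^{(n)}$ be the moment vector that would arise at $(X_1,X_2)$ if $A$ were $(-n,0)'$. With $\Lambda$ the logistic c.d.f.,
\[
g^{(n)}\to(\xi_1-\xi_2)\{\Lambda(\xi_1)-\Lambda(\xi_2)\}\beta\quad\text{as }n\to\infty,
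\]
and the limit is almost surely a positive multiple of $\beta$. Let $N=N(X_1,X_2)$ be the least positive integer with $b'g^{(N)}>0$, and set $A=(-N,0)'$. Then both $b$ and $\beta$ belong to $B_0$.

\medskip
\noindent\textbf{Remark.} Suppose that $cc(\cS)$ were restricted to limits of nonnegative combinations of two points, as in Eq.\ (3.11) of SSS. Theorem \ref{t:A} would still follow from Step 1. To see this, let $D$ be the closure of $cone(\cG_2)$. The argument of Step 1 places $G$ in the closed cone $D\cup(-D)\cup\{h:\beta'h=0\}$, which must then be $R^d$. Since $D$ is a closed subset of $\{g:\beta'g\geq0\}$, it equals this half-space.

Theorem \ref{t:B}, however, would be false. Take $K=1$, $T=2$, $d=4$ and $\beta=\iota_1$. Let $X_t=\zeta_t\iota_1+\xi_t\iota_J$, where $\zeta_t\sim N(0,1)$, $\xi_t$ is uniform on $\{0,1\}$, and $J$ is uniform on $\{2,3,4\}$, all independent. Assumption \ref{a:B} holds, but every combination of two points of $\cG$ lies in the closed set $\{g:g_2g_3g_4=0\}$.\hfill$\blacksquare$

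\begin{thebibliography}{99}
\bibitem{ch} Chamberlain, G. (2010): ``Binary Response Models for Panel Data: Identification and Information,'' {\em Econometrica}, 78, 159--168.
\bibitem{gl} Gao, W. Y., and M. Li (2020): ``Robust Semiparametric Estimation in Panel Multinomial Choice Models,'' arXiv:2009.00085.
\bibitem{kot} Khan, S., F. Ouyang, and E. Tamer (2021): ``Inference on Semiparametric Multinomial Response Models,'' {\em Quantitative Economics}, 12, 743--777.
\bibitem{m85} Manski, C. F. (1985): ``Semiparametric Analysis of Discrete Response: Asymptotic Properties of the Maximum Score Estimator,'' {\em Journal of Econometrics}, 27, 313--333.
\bibitem{m87} Manski, C. F. (1987): ``Semiparametric Analysis of Random Effects Linear Models from Binary Panel Data,'' {\em Econometrica}, 55, 357--362.
\bibitem{m88} Manski, C. F. (1988): ``Identification of Binary Response Models,'' {\em Journal of the American Statistical Association}, 83, 729--738.
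\bibitem{mb} Mbakop, E. (2023): ``Identification in Some Discrete Choice Models: A Computational Approach,'' arXiv:2305.15691.
\bibitem{pp} Pakes, A., and J. Porter (2024): ``Moment Inequalities for Multinomial Choice with Fixed Effects,'' {\em Quantitative Economics}, 15, 1--25. Earlier draft dated August 2019.
\bibitem{ro} Rochet, J.-C. (1987): ``A Necessary and Sufficient Condition for Rationalizability in a Quasi-linear Context,'' {\em Journal of Mathematical Economics}, 16, 191--200.
\bibitem{rk} Rockafellar, R. T. (1970): {\em Convex Analysis}. Princeton University Press.
\bibitem{s16} Shi, X., M. Shum, and W. Song (2016): ``Estimating Semi-parametric Panel Multinomial Choice Models using Cyclic Monotonicity,'' arXiv:1604.06145.
\bibitem{s18} Shi, X., M. Shum, and W. Song (2018): ``Estimating Semi-parametric Panel Multinomial Choice Models Using Cyclic Monotonicity,'' {\em Econometrica}, 86, 737--761, and Supplemental Appendix.
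\bibitem{wa} Wald, A. (1949): ``Note on the Consistency of the Maximum Likelihood Estimate,'' {\em Annals of Mathematical Statistics}, 20, 595--601.
\end{thebibliography}

\end{document}
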